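\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}

\title{A SUPERPOLYNOMIAL LOWER BOUND FOR ALL PIVOT RULES IN
ACTIVE-SET METHODS FOR CONVEX QUADRATIC PROGRAMMING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The primal and dual active-set methods of Forsgren, Gill and Wong may be
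started from any suitable basis, and they leave the choice of the pivot
index to the user. This paper asks how many iterations are needed when that
choice is always the best possible. It is shown that no polynomial in the
dimension suffices. For every $k$ and all large $n$, there is a strictly
convex quadratic program in $n$ nonnegative variables, with a feasible
starting basis, for which every sequence of primal iterations has length at
least $n^k$. No degenerate step occurs. The same bound holds for the dual
method, and for both shifted primal-dual strategies when the shifts are
chosen as small as possible. By contrast, the best pivot choices need at
most $n$ iterations from a cold start, and at most $2n$ iterations from any
basis if suitable larger shifts are used. The proof simulates a long
connected layer family by a polyhedron, and then attaches to the polyhedron
copies of a smaller quadratic program that must be solved repeatedly.
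\end{abstract}

\section{Introduction}
This paper concerns the number of iterations that an active-set method must
take on the quadratic program (QP)
\begin{equation}\label{eqn-QP}
 \mathop{\rm minimize}_{x\in\R^n}\ \ \tfrac12 x^THx+c^Tx
 \qquad\text{subject to}\quad x\ge0,
\end{equation}
where $H$ is symmetric positive definite. This is the simplest case of the
problem treated by Forsgren, Gill and Wong~\cite{FGW}. Every index set
$\cB$ is a second-order consistent basis, and the feasible region is an
orthant. An iteration of their primal method selects a nonbasic index $l$
with a negative multiplier. It then performs a sequence of subiterations,
each of which may make a variable nonbasic, until the multiplier is zero.
Apart from ties, the selection of $l$ is the only freedom in the method.

The methods of \cite{FGW} are intended for warm starts, and their shifts
allow any basis to be used as the initial one. It is therefore natural to
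ask how costly an initial basis can be if the pivot rule is perfect, for
example if the rule knows the solution. From $\cB=\emptyset$ such a rule
needs at most $n$ iterations. The main result,
Theorem~\ref{thm-main}, is that from some other feasible bases it needs
more than any fixed power of $n$.

Section~\ref{sec-background} describes the iteration geometrically and
recalls the definition of a connected layer family.
Section~\ref{sec-codes} constructs such families with $L$ symbols and more
than $L^k$ layers. In Section~\ref{sec-poly}, a family is converted into a
polyhedron whose improving edge paths must visit every layer. This
polyhedron has too many facets to give a lower bound by itself. In
Section~\ref{sec-combine}, a copy of a smaller QP is attached to each of
the $L$ symbols, in such a way that every change of layer requires one copy
to be solved from the beginning. The copies are restored by the intermediate
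subiterations, which can add many constraints without any choice being
offered. When this construction is repeated, the facets of the polyhedron
affect only a constant factor. Section~\ref{sec-shifts} treats the dual
method and the shifts.

Earlier lower bounds are of two kinds. Those of the first kind concern a
particular rule. De Loera, Haddock and Rademacher~\cite{DHR} give an
exponential example for one insertion rule in Wolfe's minimum-norm-point
method. Disser and Mosis~\cite{DM26} embed the simplex method in Wolfe's
method, and so transfer the known bounds for many rules to it and to the
method of Lawson and Hanson~\cite{LH}. A superpolynomial bound for all
rules cannot be obtained in that way without disproving the monotone
polynomial Hirsch conjecture. Bounds of the second kind hold for all rules,
but concern nonconvex problems. Disser and Mosis~\cite{DM25} use
polynomials of high degree, and Bach, Disser, Huiberts and
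Mosis~\cite{BDHM} obtain an exponential bound for the \emph{maximization}
of a convex quadratic. The case of convex minimization was left open; see
the discussion in \cite{DM26}. It is settled here for the conventional
method, which moves toward subspace minimizers, with a prescribed initial
basis.

Connected layer families were introduced by Eisenbrand, H\"ahnle, Razborov
and Rothvo\ss~\cite{EHRR}, who construct families with
$\Omega(L^2/\log L)$ layers; see Benedetti and Menara~\cite{BM} for a
recent account. With those families, Sections~\ref{sec-poly} and
\ref{sec-combine} give the lower bound $n^{2-o(1)}$, which is why longer
ones are constructed here. Section~\ref{sec-codes} takes from \cite{EHRR}
the use of one growing and one shrinking component. It also uses polynomial
secret sharing (Shamir~\cite{Sha}), concatenation of codes
(Forney~\cite{For}), and dispersers (Sipser~\cite{Sip}).

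\paragraph{Notation and terminology.}
The vector of ones is $e$, the $j$th coordinate vector is $e_j$, and
$[m]=\{1,\dots,m\}$. Norms and projections are Euclidean. The word
``between'' includes the end points. All bounds are in terms of the
dimension; no estimate is made of the encoding length of the data.

\section{Background}\label{sec-background}
Two subsidiary results used below are proved in the Appendix.

\subsection{The primal iteration}
It is convenient to allow a strictly convex quadratic $f(w)$ and general
affine constraints $a_j(w)\ge0$, $j\in[n]$. A \emph{working set} $W$ is a
set of constraints with linearly independent gradients. The minimizer of
$f$ subject to $a_j=0$, $j\in W$, is denoted by $w(W)$. Its multipliers are
defined by $\nabla f(w(W))=\sum_{j\in W}z_j(W)\nabla a_j$. The set $W$ is
\emph{stationary} if $w(W)$ is feasible.

An \emph{iteration} starts at $w=w(W)$ for a stationary $W$.
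\begin{enumerate}
\item Select $l\in W$ with $z_l(W)<0$ and delete it from $W$.
\item While $w(W)$ is infeasible, move $w$ toward $w(W)$ as far as
feasibility allows, and add a blocking constraint to $W$.
\item Move to $w(W)$.
\end{enumerate}
A \emph{run} is a sequence of iterations that ends at the solution. For
problem (\ref{eqn-QP}) this is Algorithm~1 of \cite{FGW}, with $W$ the
nonbasic set $\cN$. The first move is the base subiteration, and the later
moves are the intermediate subiterations.

Limits of runs are described as follows. In a \emph{weak iteration}, the
deleted constraint need only satisfy $z_l(W)\le0$. At each stage one may
move to any feasible point of the segment from $w$ to $w(W)$, and add a
constraint that vanishes there, is nonpositive at $w(W)$, and is independent
of $W$. The weak iteration may end at $w(W)$ whenever that point is
feasible. A \emph{weak run} is a sequence of weak iterations that ends at
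the solution.

\subsection{Hard problems}
A run is \emph{regular} if all multipliers at its stationary sets are
nonzero, and if at the initial point and after every move, the only
constraints that vanish are those of the updated working set. Every decision
in a regular run rests on strict inequalities. Consequently, small changes
in the subspace minimizers and multipliers alter neither the eligible
indices nor the blocking constraints.

An \emph{$I$-hard problem} is a problem
\begin{equation}\label{eqn-normal}
 \mathop{\rm minimize}_{\xi}\ \ \tfrac12\|\xi\|^2\qquad
 \text{subject to}\quad 1+g_j^T\xi\ge0,\quad j\in[n],
\end{equation}
with linearly independent $g_j$, together with a nonempty stationary set
$W_0$ such that every run from $W_0$ is regular and has at least $I$
iterations. Each such run ends at $\xi=0$ with the empty working set. The
relation $\xi(W)=\sum_j z_j(W)g_j$ gives
\begin{equation}\label{eqn-sum}
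 -\sum_{j\in W}z_j(W)=\|\xi(W)\|^2>0\qquad\text{for } W\ne\emptyset.
\end{equation}
If $G$ has rows $g_j^T$, the substitution $x=e+G\xi$ turns
(\ref{eqn-normal}) into (\ref{eqn-QP}) with $H=(GG^T)^{-1}$ and $c=-He$.
The two problems have the same runs.

\subsection{Connected layer families}
A \emph{connected layer family} on $L$ symbols is a sequence
$\cL_1,\dots,\cL_T$ of nonempty, pairwise disjoint collections of subsets
of $[L]$, all subsets having the same cardinality, with the following
property. If $S\in\cL_{t_1}$, $S''\in\cL_{t_2}$ and $t_1<t<t_2$, then some
$S'\in\cL_t$ contains $S\cap S''$.

\section{Long Layer Families}\label{sec-codes}
The notation of this section is independent of the rest of the paper. A
\emph{layered code} of length $m$ is a set of words in $\Sigma^m$,
partitioned into nonempty layers $1,\dots,T$, with the following property.
\begin{quote}
(I)\quad If $t$ lies between the layers of the words $x$ and $y$, then some
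word of layer $t$ agrees with $x$ wherever $x$ and $y$ agree.
\end{quote}
Identifying $x$ with $\{(i,x_i):i\in[m]\}$ gives a connected layer family on
$m|\Sigma|$ symbols. The code has \emph{distance} $\delta$ if words in
different layers differ in at least $\delta m$ positions. It is
\emph{$\rho$-robust} if any $\rho m$ or fewer entries of a word extend to a
word of any prescribed layer.

The plan is to superimpose several codes of the same length, so that a
change of layer in one code frees enough positions for all later codes to
take arbitrary layers. The numbers of layers then multiply, while the length
is paid for once.

\subsection{Codes with small alphabets}
The first result provides a component of fixed length.

\begin{proposition}\label{prop-block}
For every $K$ there is a $q_0$ such that the following holds for all
$q\ge q_0$. There is a nonempty set of words of length $8K$, called blocks,
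over an alphabet of size between $q$ and $4q$. Each block has a phase in
$[K]$ and a value in $\Z_q$, and
\begin{enumerate}
\item[\rm(a)] two distinct blocks differ in at least $2K$ positions, and
their common entries extend to a block with any value and any phase between
their phases;
\item[\rm(b)] any $K$ or fewer entries of a block extend to a block with
any value and any phase.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider nodes $\alpha_1,\dots,\alpha_{4K}$, and put
$\omega_S(\theta)=\prod_{j\in S}(\theta-\alpha_j)$. Suppose that
$X\not\subseteq S$ and $|X|\le|S|+1$. The divided difference of $\omega_S$
on the nodes of $X$ equals that of $\omega_{S\setminus X}$ on
$X\setminus S$, whose order $o$ is at most $|S\setminus X|$. This is a
nonzero integer polynomial in the nodes, because its part of highest degree
in the nodes of $S\setminus X$ is, up to sign, their elementary symmetric
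polynomial of degree $|S\setminus X|-o$. Fix distinct integer nodes at which
none of these polynomials vanishes. Put $\nu=2^{4K}$ and take a prime $p$
with $2q\le p\le4q$. For large $q$, the nodes are distinct modulo $p$, the
divided differences just described are nonzero modulo $p$, and
$q\ge\nu^2+\nu$.

Call an assignment of elements of $\F_p$ to some of the nodes
\emph{generic} if all its divided differences are nonzero. Call a polynomial
of degree $a\le2K$ generic if its values on every set of $a+1$ nodes are
generic. A generic assignment extends to a further node, because at most
$\nu$ values are excluded. The polynomials of degree at most $a$ that
interpolate a generic assignment on $a$ nodes $S$ have the form
$f+\lambda\omega_S$, with $\deg f<a$. By the choice of nodes, all but at
most $\nu$ of them are generic of degree $a$.

The generic polynomials of degree $a$ can be colored by $\Z_q$ so that
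\begin{equation}\label{eqn-color}
 \text{every generic assignment on at most $a$ nodes extends in every color.}
\end{equation}
To see this, identify $q$ elements of $\F_p$ with the colors. A polynomial
whose leading coefficient is one of these receives that color. The other
generic polynomials are held in reserve. Each generic assignment on $a$
nodes lacks at most $\nu$ colors, and has at least $q-\nu\ge\nu^2$ reserved
extensions. Each reserved polynomial extends at most $\nu$ such assignments,
and so is a candidate for at most $\nu^2$ pairs consisting of an assignment
and a missing color. By Hall's theorem, each pair can be given its own
reserved polynomial, which receives the missing color. Any remaining
polynomials are colored arbitrarily.

A block of phase $t$ lists the $4K$ values of a generic polynomial of degree
$a_1(t)=2K+1-t$, followed by those of a generic polynomial of degree
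$a_2(t)=K+t$. Its value is the sum of the two colors. Part (b) follows from
(\ref{eqn-color}). Distinct polynomials of degree at most $2K$ differ on at
least $2K$ nodes, which gives the first assertion of (a).

Consider distinct blocks with phases $t_1\le t_2$. If $t_1=t_2$, then in one
half they are distinct polynomials of the same degree $a$. These agree on at
most $a$ nodes, so the color of that half may be chosen freely. Suppose that
$t_1<t_2$. The first halves agree on at most $a_1(t_2)+1$ nodes, since
otherwise the polynomial of higher degree would have a zero divided
difference of order $a_1(t_2)+1$. By (\ref{eqn-color}), their common entries
extend in every color for each phase $t<t_2$. For $t=t_2$ they extend to the
first half of the second block. Similarly, the common entries of the second
halves extend in every color for $t>t_1$, and have an extension for $t=t_1$.
For each $t$ between $t_1$ and $t_2$, at least one color is therefore
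arbitrary.
\end{proof}

Substituting blocks for symbols multiplies the number of layers by $K$. The
losses in alphabet size, distance and robustness do not depend on $K$.

\begin{proposition}\label{prop-gain}
For every $K$ and $\ell\ge0$ there is a layered code with length $(8K)^\ell$
and $K^\ell$ layers, over an alphabet of size between $q_0$ and $4^\ell q_0$,
that is $\rho$-robust and has distance $\rho$ for $\rho=\frac12 16^{-\ell}$.
\end{proposition}

\begin{proof}
For $\ell=0$ take a single word. Let $\cC$ be the code for $\ell$, with
length $m$ and alphabet $\Z_q$. A new word is a sequence of $m$ blocks whose
values form a word of $\cC$, and for which there is a $t\in[K]$ such that
\begin{quote}
at most $\rho m/2$ blocks have phase less than $t$, and at most $\rho m/2$
blocks have phase greater than $t$.
\end{quote}
Since $\rho<1$, this $t$ is unique. The layer of the new word is $(t,t')$,
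where $t'$ is the layer in $\cC$. The pairs are ordered lexicographically.

Let $x$ and $y$ have layers $(t_1,t_1')<(t_2,t_2')$, let $(t,t')$ lie
between these, and let $J$ index the blocks at which $x$ and $y$ are
identical. If $t_1=t_2$, property (I) for $\cC$ gives a word of values in
layer $t'$ that agrees with that of $x$ on $J$. If $t_1<t_2$, every block in
$J$ has phase greater than $t_1$ or less than $t_2$. Hence $|J|\le\rho m$,
and robustness gives such a word of values. Keep the blocks in $J$. Use
Proposition~\ref{prop-block}(a) to give each other block the required value,
and the phase nearest to $t$ that lies between its phases in $x$ and $y$. A
resulting block has phase less than $t$ only if its phase in $y$ is less
than $t_2$. It has phase greater than $t$ only if its phase in $x$ is
greater than $t_1$. This proves (I).

In both cases at least $\rho m$ blocks differ, so the new code has distance
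$\rho/4$. Finally, prescribe at most $(\rho/16)8Km$ entries of a new word.
At most $\rho m/2$ blocks contain more than $K$ of them. Keep those blocks,
and extend their values to a word in any layer $t'$ of $\cC$. By
Proposition~\ref{prop-block}(b), all the other blocks can be given the
required values and any common phase $t$.
\end{proof}

\subsection{Superimposing the codes}
The next result raises the robustness to nearly one. The cost does not
depend on the length of the code.

\begin{proposition}\label{prop-relocate}
Let $0<r\le1/5$, and let $b\ge2r^{-7}$ be an integer. Suppose that a layered
code $\cC$ of length $m$ over $\Z_q$ is $r$-robust and has distance $r$.
Then there is a $(1-r)$-robust layered code with the same number of layers,
length $bm$, distance $r^4/b$, and alphabet size at most $2bq$.
\end{proposition}

\begin{proof}
Put $N=\lceil3/r^2\rceil+1\le r^{-3}$ and $R=N^2\le rb/2$. Take a prime $p$
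with $b<p\le2b$. A random map $[b]\to[N]$ fails to map a given $R$-set onto
$[N]$ with probability at most $N\exp(-N)<1/2$. As $2^b2^{-p}<1$, there are
maps $\pi_\lambda$, $\lambda\in\F_p$, such that every $R$-set is mapped onto
$[N]$ by at least one of them.

A \emph{frame} is a word $((f(j),v_j))_{j\in[b]}$, where $v_j\in\Z_q$ and
$f$ is a polynomial over $\F_p$ of degree at most $b-R$. Let $\lambda$ be
the coefficient of degree $b-R$. The $N$ \emph{shares} of the frame are the
sums of the $v_j$ over the classes $\pi_\lambda^{-1}(i)$, $i\in[N]$. Frames
have two properties.
\begin{enumerate}
\item[(i)] All shares can be given arbitrary values by changing a frame
within any given $R$ positions. Indeed, choose $\lambda$ so that these
positions meet every class, interpolate $f$ on the other $b-R$ positions
with this coefficient, and adjust one $v_j$ in each class.
\item[(ii)] The shares in which two frames differ can be given arbitrary
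values, and the others retained, by changing the first frame only where it
differs from the second. If the polynomials differ, they do so in at least
$R$ positions, and (i) applies. Otherwise the classes are the same, and the
class of each differing share contains a differing $v_j$.
\end{enumerate}

Take $m$ frames and assign each of their shares to a position of $\cC$. The
first share of frame $i$ is assigned to position $i$, and the rest are
assigned independently and uniformly. A given set of at least $rm/2$ frames
has no share assigned to a given set of more than $rm$ positions with
probability at most $\exp(-3m/2)<4^{-m}$. Hence the assignment can be fixed
so that any $rm/2$ or more frames reach all but at most $rm$ positions.

A sequence of $m$ frames is decoded by adding the shares assigned to each
position. It belongs to the new code if the decoded word belongs to $\cC$,
and it inherits the layer of that word. By (i), every word of $\cC$ occurs.
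If two decoded words differ at a position, so does a share assigned to that
position. Thus (ii) transfers property (I) to the new code. Moreover, words
in different layers differ in at least $rm/N$ frames, which gives the
distance. Finally, any $rbm$ or more positions include at least $R$
positions in each of at least $rm/2$ frames. By (i), changes within these
positions give arbitrary values to all but $rm$ decoded entries. The
robustness of $\cC$ completes the proof.
\end{proof}

\begin{theorem}\label{thm-family}
For every $k$ there is a connected layer family with $L\ge2$ symbols and
$T>L^k$ layers.
\end{theorem}

\begin{proof}
Let $k$ be a positive integer, and put $\kappa=3k+2$ and $K=32^{12^\kappa}$.
Choose $\ell$ so large that $\rho=32^{-\ell}$ satisfies $16K\le1/\rho$ and
$2\cdot4^\ell q_0\le1/\rho$. Define $r_j=\rho^{12^{j-1}}$. Then
\begin{equation}\label{eqn-overhead}
 \prod_{j=1}^\kappa r_j^{-9}\le\rho^{-12^\kappa}=K^\ell.
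\end{equation}
For $j\in[\kappa]$, let $b_j=(8K)^{\ell_j}$ be the least power of $8K$ that
is at least $2r_j^{-7}$. Then $b_j\le r_j^{-8}$, and so $\ell_j\le\ell$.
Apply Proposition~\ref{prop-relocate}, with $r=r_j$ and $b=b_j$, to the code
of Proposition~\ref{prop-gain} for $\ell-\ell_j$. The resulting code $\cC_j$
has length $m=(8K)^\ell$, at least $K^\ell/b_j$ layers, and alphabet size at
most $r_j^{-9}$. It is $(1-r_j)$-robust and has distance
$r_j^{12}=r_{j+1}$.

Regard $\cC_1\times\dots\times\cC_\kappa$ as a code of length $m$ over the
product alphabet, and order the tuples of layers lexicographically. Suppose
that the tuples of two words first differ in component $j$. An intermediate
tuple has the same earlier components, and its $j$th component is attained
by property (I) for $\cC_j$. The two words differ in at least $r_{j+1}m$
positions. By robustness, every later component can be given any layer by
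changes within those positions. Thus the product satisfies (I). By
(\ref{eqn-overhead}), the associated family has
$L\le(8K)^\ell K^\ell\le K^{3\ell}$ symbols and
$T\ge K^{\ell(\kappa-1)}>L^k$ layers.
\end{proof}

\section{A Polyhedron that Follows a Layer Family}\label{sec-poly}
Fix a connected layer family with $L$ symbols and $T\ge2$ layers. Let
$\chi_S$ be the indicator vector of the \emph{complement} of $S$, and put
$\lambda=4T$. Points of $\R^{L+1}$ are written $v=(s,h)$, and $h$ is called
the \emph{height}. For $t\in[T]$ and $h\in\{2t,2t+1\}$, define the points
\begin{align*}
 &(\lambda^h\chi_S,\ h), &&S\in\cL_t &&\text{(current points)},\\
 &(2t\lambda^h\chi_S,\ h), &&S\in\cL_{t+1}\cup\dots\cup\cL_T
                                      &&\text{(future points)}.
\end{align*}
The set $S$ is the \emph{label} of the point. Let $\cP$ be the sum of the
convex hull of these points and the cone $\{(s,h):s\ge0,\ h\le0\}$. Every
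vertex of $\cP$ is a current or a future point, and $s\ge0$ on $\cP$. The
future points serve to exclude edges that would skip a layer.

\begin{proposition}\label{prop-edges}
The polyhedron $\cP$ has a current vertex of height $2$, and the heights of
adjacent vertices differ by at most one. An edge that rises from a current
vertex ends at a current vertex. If it rises from height $2t$ to height
$2t+1$, its end points have the same label.
\end{proposition}

\begin{proof}
A bounded edge is the set of maximizers of $h-y^Ts$ for some $y>0$. Let
$\alpha_t$ be the minimum of $y^T\chi_S$ over $\cL_t$, and let $\beta_t$ be
its minimum over all later layers, with $\beta_T=\infty$. Put
$\gamma_t=\min(\alpha_t,2t\beta_t)>0$. Among the defining points of height
$h$, the largest value of $h-y^Ts$ is $h-m_h$, where
$m_h=\lambda^h\gamma_{\lfloor h/2\rfloor}$. Since
$\gamma_t\le2t\beta_t\le2t\gamma_{t+1}$, it holds that $m_h\ge2m_{h-1}$. If
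the maximum is attained at height $h>2$, then $m_h-m_{h-1}\le1$, and hence
$m_h\le2$. The maximum is then at least $h-2$, so it is not attained at any
height below $h-1$.

The points that are best at height $2t$ and those that are best at height
$2t+1$ have the same labels. This proves the assertions about edges between
these heights. Suppose next that a current point of height $2t+1$ is a
maximizer, with $t+1<T$. Then $\alpha_t\le2t\beta_{t+1}$. If
$S'\supseteq S\cap S''$, then $\chi_{S'}\le\chi_S+\chi_{S''}$. The defining
property of the family therefore gives
\[
 \alpha_{t+1}\le\alpha_t+\beta_{t+1}\le(2t+1)\beta_{t+1}<(2t+2)\beta_{t+1}.
\]
Thus no future point of height $2t+2$ is a maximizer. At height $2T$ there
are no future points. Finally, if $y$ is a large multiple of $e$, all
maximizing vertices are current and have height $2$.
\end{proof}

It remains to define an objective on $\cP$, and some affine functions that
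are used in the next section. Choose $\eta_1>0$ so that $\eta_1e^Ts\le1$ at
every vertex, and put
\[
 U_t(v)=2+20(2t-h)+\eta_1e^Ts,\qquad t\in[T-1].
\]
At every vertex,
\begin{equation}\label{eqn-U}
 U_t\ge2\ \text{ if } h\le2t,\qquad U_t\le-17\ \text{ if } h>2t.
\end{equation}
Let $v^*=(s^*,2T+\frac12)$, with $s^*$ so large that $v^*$ is interior to
$\cP$ and $U_t(v^*)\ge2$ for every $t$. Choose $y\in[1,2)^L$ so that $y^Ts$
separates the vertices of each height. Define $\psi(v)=h-\eta_2y^Ts$, where
$\eta_2>0$ is so small that $\eta_2y^Ts<\frac12$ at $v^*$ and at all
vertices.

Call an oriented edge \emph{improving} if $\psi$ increases along it. The
function $\psi$ is constant on no edge, and it decreases along unbounded
edges. At a given height, it is smaller at future points than at current
points, because all labels have the same cardinality. By
Proposition~\ref{prop-edges}, an improving edge from a current vertex of
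height $h$ leads to a current vertex of height $h$ or $h+1$. Finally, put
\[
 f_0(v)=\tfrac12\bigl(\psi(v)-\psi(v^*)\bigr)^2+\eta_3\|v-v^*\|^2 .
\]
As $\psi(v^*)>2T$, the constant $\eta_3>0$ can be chosen so that at each
vertex of height at most $2T$, the derivatives of $f_0$ and $\psi$ along each
edge have opposite signs.

\section{Combining the Polyhedron with a Hard Problem}\label{sec-combine}
Let an $I$-hard problem with $n$ constraints be given, and call it the
\emph{inner} problem. Let $\Pi_W$ denote projection onto the affine set on
which its constraints in $W$ vanish. Proposition~\ref{propA-press} of the
Appendix provides vectors $d$ and $\phi$, and a scalar $P_0\in(0,1)$, with
the following properties.
\begin{enumerate}
\item[(P1)] The point $Pd$ is strictly feasible for $0\le P\le P_0$. For
$P_0\le P\le1$ and $W\subseteq W_0$, all constraints outside $W_0$ are
positive at $\Pi_W(Pd)$.
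\item[(P2)] The point $\Pi_W(d)$ is infeasible for $W\subsetneq W_0$.
Moreover, $\Pi_{W_0}(d)=\xi(W_0)$, and all multipliers of this projection
are positive.
\item[(P3)] $\phi^T\xi(W)\ge2$ for every nonempty $W$.
\end{enumerate}
Thus, moving the unconstrained minimizer from $0$ to $d$ returns a solved
inner problem to the working set $W_0$. The vector $\phi$ detects whether
the inner problem has been solved.

\subsection{Formulation of the combined problem}
The variables are $v=(s,h)$, a vector $\xi_i$ for each $i\in[L]$, and a
vector $u^{it}\in\R^4$ for each $i\in[L]$ and $t\in[T-1]$. For a small
$\epsilon>0$, the objective is the strictly convex quadratic
\[
 f=f_0(v)+\frac{\epsilon}{2}\sum_{i,t}\|u^{it}-U_t(v)e_1\|^2
        +\frac{\epsilon^3}{2}\sum_i\|\xi_i-P_id\|^2,
 \qquad P_i=\sum_t u_4^{it}.
\]
There are three groups of constraints. The \emph{facet constraints} are the
facet inequalities of $\cP$. The constraints of \emph{copy} $i$ are
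\[
 1+g_j^T\xi_i+\epsilon^{-4}s_i\ge0,\qquad j\in[n].
\]
The constraints of \emph{switch} $(i,t)$, written with $u=u^{it}$, are
\begin{align*}
 \sA:&\quad u_1+u_2\ge0,&
 \sB:&\quad u_1+2u_2-u_3+\epsilon^3(\phi^T\xi_i-1)+\epsilon^{-3}s_i\ge0,\\
 \sC:&\quad u_4-u_3+\epsilon\ge0,&
 \sD:&\quad u_1+1\ge0.
\end{align*}
The unconstrained minimizer has $v=v^*$, $u^{it}=U_t(v^*)e_1$ and $\xi_i=0$,
and it is strictly feasible.

The terms in $s_i$ will prevent $s_i$ from leaving zero until copy $i$ has
been solved. A switch restores a solved copy, but leaves a partly solved
copy alone. Which of these happens is decided by the ratio test between
$\sA$ and $\sB$, and not by the pivot rule.

\subsection{The subspace minimizers}
The constraints of the copies and switches are called \emph{local}. Their
gradients with respect to the variables other than $v$ are linearly
independent. Given a working set, let $W_i$ be its part in copy $i$. The
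index $i$ is \emph{engaged} if $W_i\ne\emptyset$, or if the working set
contains constraint $\sB$ of some switch $(i,t)$.

Fix $v$ in the convex hull of the vertices of $\cP$, with $s_i=0$ for every
engaged $i$. Minimize $f$ over the other variables, with the local working
constraints held at zero. The result is called the \emph{conditional
minimizer}. Write the multipliers of the switches as $\epsilon\zeta$ and
those of the copies as $\epsilon^3\zeta$. The stationarity conditions are
\begin{equation}\label{eqn-KKT}
\begin{aligned}
 u^{it}-U_t(v)e_1-\epsilon^2d^T(\xi_i-P_id)\,e_4
    &=\sum_{\mathsf X}\zeta^{it}_{\mathsf X}\,n_{\mathsf X},\\
 \xi_i-P_id-\epsilon\sum_t\zeta^{it}_{\sB}\,\phi
    &=\sum_{j\in W_i}\zeta^i_jg_j,
\end{aligned}
\end{equation}
where $n_{\mathsf X}$ is the gradient of the switch constraint $\mathsf X$
with respect to $u$. Multipliers outside the working set are zero. No
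negative power of $\epsilon$ occurs in (\ref{eqn-KKT}) or in the working
constraints. At $\epsilon=0$ this linear system is nonsingular: each
$u^{it}$ is a projection of $U_te_1$, and then $\xi_i=\Pi_{W_i}(P_id)$.
Hence its solution differs from the solution for $\epsilon=0$ by
$O(\epsilon)$, uniformly in $v$ and the working set. With $U=U_t(v)$, the
values for $\epsilon=0$ that will be needed are as follows.
\[
\begin{array}{lll}
 \text{working constraints}& u &\text{multipliers}\\ \hline
 \emptyset & (U,0,0,0)\\
 \sA & \frac12U\,(1,-1,0,0)\\
 \sA\sD\ \text{or}\ \sA\sC\sD\quad(\text{off}) & (-1,1,0,0)
      & \zeta_{\sA}=1,\ \zeta_{\sD}=-2-U\\
 \sA\sB & \frac13U\,(1,-1,-1,0)\\
 \sA\sB\sC & \frac14U\,(1,-1,-1,-1)\\
 \sA\sB\sC\sD\quad(\text{on}) & (-1,1,1,1)
      & \zeta=(5,\,-2,\,1,\,-4-U)
\end{array}
\]
If neither $\sB$ nor $\sC$ is in the working set, then the listed values of
$u_1$, $u_2$ and $u_3$ are exact, and $u_4=O(\epsilon^2)$. In that case
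$\sC$ has the positive value $\epsilon+O(\epsilon^2)$.

The derivative of the conditional minimum value along a direction
$\Delta v=(\Delta s,\Delta h)$ is
\begin{equation}\label{eqn-slope}
 \nabla f_0(v)^T\Delta v+O(\epsilon)+\sum_{i\ \rm engaged}\mu_i\Delta s_i,
 \qquad
 \mu_i=-\epsilon^{-1}\sum_{j\in W_i}\zeta^i_j
       -\epsilon^{-2}\sum_t\zeta^{it}_{\sB}.
\end{equation}
Only finitely many working sets and edges are involved, so $\epsilon$ can be
fixed small enough for all the sign assertions below.

One further adjustment is made after $\epsilon$ is fixed. A small linear
function of $v$ is added to $f$, so that no facet constraint has a zero
multiplier in a working set containing $L+1$ facet constraints. This is
possible because each such multiplier is a nonconstant affine function of
the added gradient. The adjustment does not change the conditional
minimizers. If it is small enough, it preserves the signs of
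(\ref{eqn-slope}) used below and the strict feasibility of the unconstrained
minimizer.

\subsection{The iterations}
A working set is \emph{admissible} if it satisfies three conditions.
\begin{enumerate}
\item[(i)] It contains $L+1$ facet constraints, and these define a current
vertex $v=(s,h)$.
\item[(ii)] Switch $(i,t)$ has no working constraints if $h\le2t$, and is
either on or off if $h>2t$.
\item[(iii)] Each nonempty $W_i$ is a stationary set of an inner run from
$W_0$, and has $s_i=0$. For each $i$, at most one switch $(i,t)$ is on, and
if one is on then $W_i=W_0$.
\end{enumerate}
For an admissible set, (P2) shows that $\xi_i=\xi(W_i)+O(\epsilon)$ whether
or not a switch is on. By (\ref{eqn-U}), the table, and the regularity of
the inner runs, all local constraints outside the working set are positive.
In particular, an admissible set is stationary.

\begin{proposition}\label{prop-step}
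A weak iteration from an admissible set of height less than $2T$ ends at an
admissible set, and has one of the following effects.
\begin{enumerate}
\item[\rm(a)] The vertex and all the sets $W_i$ are unchanged.
\item[\rm(b)] The vertex is unchanged, and one set $W_i$ changes by one
iteration of the inner problem.
\item[\rm(c)] The vertex moves along an improving edge. If the edge rises
from height $2t$ to $2t+1$ and has label $S$, then every empty $W_i$ with
$i\in S$ becomes $W_0$. There is no other change in the sets $W_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
If a local constraint is deleted, then $v$ remains fixed. No facet
constraint can be added, because it would be dependent on the working set.

Suppose first that a switch constraint is deleted. By (\ref{eqn-U}) and the
table, it is either $\sB$ in a switch that is on, or $\sC$ in a switch that
is off. The remaining set is admissible. Hence nothing is added, and (a)
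holds.

Suppose next that a constraint of copy $i$ is deleted. By (P2), no switch
$(i,t)$ is on. For every working set obtained by changing $W_i$ alone, it
follows that $P_i=O(\epsilon)$, $\xi_i=\xi(W_i)+O(\epsilon)$ and
$\zeta^i=z(W_i)+O(\epsilon)$. The switch constraints outside the working set
are positive at all these minimizers. Since the inner runs are regular, the
deleted constraint is eligible in the inner problem, and the blocking
constraints are those of the inner iteration. This gives (b).

Finally, suppose that a facet constraint is deleted. Let $\Delta v$ be the
direction along which it increases while the other $L$ working facet
constraints remain zero. Its multiplier is a positive multiple of
(\ref{eqn-slope}), and is strictly negative by the adjustment made above. If
$\Delta v$ is not a feasible direction for $\cP$, the step is zero. The
constraint added must then be a facet constraint. It fixes the same vertex
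again, and (a) holds.

Otherwise, $\Delta v$ is the direction of an edge, and $\Delta s_i\ge0$ for
every engaged $i$. If a switch $(i,t)$ is on, then
$\mu_i=2\epsilon^{-2}+O(\epsilon^{-1})$. For any other engaged $i$,
(\ref{eqn-sum}) gives $\mu_i=\epsilon^{-1}(\|\xi(W_i)\|^2+O(\epsilon))$.
Thus (\ref{eqn-slope}) can be negative only if $\Delta s_i=0$ for every
engaged $i$ and the edge is improving. The edge therefore ends at a current
vertex $v'$.

During the iteration, the variables other than $v$ always form the
conditional minimizer for the current $v$ and working set. Indeed, that
minimizer is an affine function of $v$, and it does not change when a
vanishing constraint is added. As long as every engaged $i$ has $s_i=0$ on
the whole edge, (\ref{eqn-slope}) is negative on the whole edge, and the
subspace minimizer lies beyond $v'$. The iteration then continues along the
edge, adding only local constraints, until a facet constraint is added at
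$v'$.

If the edge does not rise from an even height, then each $U_t$ stays in one
of the two ranges in (\ref{eqn-U}), and no local constraint is added. Assume
that it rises from $2t$ to $2t+1$, with label $S$. Along the edge, $s_i=0$
for $i\in S$, and $s_i\ge1$ otherwise. The value $U=U_t$ decreases from at
least $2$ to at most $-17$, and the other $U_{t'}$ stay in their ranges. For
a given $v$, different indices $i$ do not interact. In switch $(i,t)$ the
initial values of $\sA$ and $\sB$ are $U$ and $U+\theta$, where
\[
 \theta=\epsilon^3(\phi^T\xi_i-1)+\epsilon^{-3}s_i .
\]

If $i\notin S$ or $W_i\ne\emptyset$, then $\theta>0$, by (P3) in the second
case. Constraint $\sA$ is added at $U=0$. The value of $\sB$ is then
$-U/2+\theta>0$, and $\sD$ is added at $U=-2$. The switch is now off.
Throughout, $u_4=O(\epsilon^2)$, so nothing is added in copy $i$.

If $i\in S$ and $W_i=\emptyset$, then $\theta=-\epsilon^3(1+O(\epsilon))$,
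and $\sB$ is added first, at $U=O(\epsilon^3)$. With $\sB$ alone in the
working set of the switch,
\[
 (u_1,u_2,u_3)=(U,0,0)-\tfrac16(U+\theta)(1,2,-1),
\]
and $\sA$ has the value $(U-\theta)/2$. Hence $\sA$ is added while
$U=O(\epsilon^3)$, when $\sC$ and $\sD$ are still positive. By the table,
$\sC$ is added next, at $U=O(\epsilon)$, and $\sD$ is added at
$U=-4+O(\epsilon)$. The switch is now on. Up to an error $O(\epsilon)$, the
scalar $P_i$ has increased monotonically from $0$ to $1$, with
$\xi_i=\Pi_{W_i}(P_id)+O(\epsilon)$. By (P1), only constraints of $W_0$ can
be added in copy $i$. Since the point reached at $v'$ is feasible, (P2)
implies that all of them have been added.

Only indices in $S$ become engaged, so the condition on $s_i$ used above
holds throughout. The final set is admissible, and (c) holds.
\end{proof}

\begin{proposition}\label{prop-multiply}
For a connected layer family with $L$ symbols and $T\ge2$ layers, there is a
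constant $F$ with the following property. If there is an $I$-hard problem
with $n$ constraints, then there is a $(T-1)I$-hard problem with $Ln+F$
constraints.
\end{proposition}

\begin{proof}
Let $F$ be the number of facets of $\cP$ plus $4L(T-1)$. Start the combined
problem at a current vertex of height $2$, with no local working
constraints. This set is admissible. The solution has $v$ interior to $\cP$,
so Proposition~\ref{prop-step} implies that every weak run reaches height
$2T$. For each $t<T$, it traverses one edge from height $2t$ to $2t+1$. Let
$S_t\in\cL_t$ be the label of that edge, and let $S_T\in\cL_T$ be the label
of the first vertex of height $2T$.

The sets $S_t$ and $S_{t+1}$ are distinct and have the same cardinality, so
there is an $i\in S_t\setminus S_{t+1}$. After the edge with label $S_t$,
the set $W_i$ is nonempty. At the start of the next such edge, or on arrival
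at height $2T$, it is empty because $s_i>0$. Thus a copy becomes empty on at
least $T-1$ separate occasions. A set $W_i$ becomes nonempty only by being
set to $W_0$, and afterwards it changes only by inner iterations. Each
occasion therefore accounts for at least $I$ separate iterations of type
(b). Proposition~\ref{propA-normal} of the Appendix now gives the result.
\end{proof}

\begin{theorem}\label{thm-main}
For every $k$ and all sufficiently large $n$, there is a problem
{\rm(\ref{eqn-QP})} with $H$ positive definite, and a primal-feasible basis,
from which every run of the primal active-set method is regular and has at
least $n^k$ iterations.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm-family}, there is a family with $T-1\ge L^{k+1}$. The
problem with the single constraint $1+\xi\ge0$ is $1$-hard. Applying
Proposition~\ref{prop-multiply} $j$ times gives an $L^{(k+1)j}$-hard problem
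with at most $(F+1)L^j$ constraints. Given $n$, take the largest $j$ with
$(F+1)L^j\le n$. Bring the number of constraints to $n$ by adding new
variables $\xi'$ with constraints $1+\xi'\ge0$, which never become active.
Every run has at least $\bigl(n/((F+1)L)\bigr)^{k+1}$ iterations, and this
exceeds $n^k$ for large $n$.
\end{proof}

\section{The Dual Method and the Choice of Shifts}\label{sec-shifts}
The equation $z=Hx+c$ is equivalent to $x=H^{-1}z-H^{-1}c$. Replacing
$(H,c)$ by $(H^{-1},-H^{-1}c)$ therefore exchanges $x$ with $z$, $\cB$ with
$\cN$, and the primal method with the dual method of \cite{FGW}.

The combined methods of \cite[Section~5]{FGW} use the bounds $x\ge-q$ and
$z\ge-r$. The shifts $q_{\cN}\ge0$ and $r_{\cB}\ge0$ are chosen first, and
they determine the initial $(x,z)$. The remaining shifts must satisfy
$q_{\cB}\ge\max(-x_{\cB},0)$ and $r_{\cN}\ge\max(-z_{\cN},0)$. The
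primal-first strategy removes $r$ by the primal method and then $q$ by the
dual method. The dual-first strategy uses the opposite order.

\begin{corollary}
The lower bound of Theorem~\ref{thm-main} holds for the dual method. It also
holds, on one and the same problem, for the primal-first and dual-first
strategies with $q_{\cN}=0$, $r_{\cB}=0$, $q_{\cB}=\max(-x_{\cB},0)$, and
any allowed $r_{\cN}$.
\end{corollary}

\begin{proof}
The first assertion follows from the symmetry above. For the problem of
Theorem~\ref{thm-main}, the stated choices give $q=0$. In either strategy
the dual stage makes no iteration, and the primal stage is a run on the
original problem from the given basis.
\end{proof}

The last result shows that neither the warm start nor the restriction on the
shifts can be omitted. (For short pivot sequences in linear programming,
when feasibility need not be maintained, see Forsgren and Wang~\cite{FW}.)

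\begin{proposition}\label{prop-short}
Problem {\rm(\ref{eqn-QP})} has a primal run from $\cB=\emptyset$ with at
most $n$ iterations. For every initial basis, there are shifts for which the
dual-first strategy has a run with at most $2n$ iterations.
\end{proposition}

\begin{proof}
Let $\cB\ne\emptyset$ be a basis with $x_{\cB}>0$, put
$V=H_{\cB\cB}^{-1}$, and let $l\in\cB$ minimize $x_l/\sqrt{V_{ll}}$. The
subspace minimizer for $\cB\setminus\{l\}$ is $x_{\cB}-(x_l/V_{ll})Ve_l$.
Its components other than the $l$th are positive, because
$V_{il}<\sqrt{V_{ii}V_{ll}}$ for $i\ne l$. Its $l$th multiplier is
$-x_l/V_{ll}<0$. Hence one iteration leads from $\cB\setminus\{l\}$ to
$\cB$. Starting from the support of the solution and working backward proves
the first assertion.

Given an initial basis $\cB_0$, take $q_{\cN}=0$ and $r\ge0$ with $c+r>0$.
Choose the components of $r$ outside $\cB_0$ so large that $z_j+r_j>0$, for
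$j\notin\cB_0$, at the shifted basic solution of every basis contained in
$\cB_0$. These indices do not block a step between two such solutions. On
the indices of $\cB_0$, the dual stage starts with every variable basic, and
its solution has $x=0$ and $z+r>0$. By symmetry, the first assertion gives
$|\cB_0|$ dual iterations that end with $\cB=\emptyset$. The primal stage
then needs at most $n$ iterations.
\end{proof}

\section{Summary and Conclusions}
For strictly convex quadratic programming with simple bounds, no pivot rule
makes the warm-started primal or dual active-set method polynomial in the
dimension. This holds whatever memory, randomization or computation the rule
is allowed, because no short run exists. The obstruction remains when the
smallest shifts are used, but larger shifts remove it. The short runs of
Proposition~\ref{prop-short} are found from the solution, so that result does
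not supply an efficient rule.

The examples are very badly conditioned and the constants are enormous, so
they say little about behavior in practice. The true growth rate has not
been determined. The argument also gives no lower bound for the simplex
method, because the copies and switches rely on subspace minimizers that are
not vertices.

\appendix
\section{Appendix}
The first result removes degeneracy and linear dependence without losing a
lower bound.

\begin{proposition}\label{propA-normal}
Consider a strictly convex QP with $n$ inequality constraints whose
unconstrained minimizer is strictly feasible. If every weak run from a
nonempty stationary set $W_0$ has at least $I$ iterations, then there is an
$I$-hard problem with $n$ constraints.
\end{proposition}

\begin{proof}
Regard the constant terms of the constraints and the linear term of $f$ as
variable data. For each working set $W$, the quantities $z_j(W)$, $j\in W$,
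and $a_j(w(W))$, $j\notin W$, are nonconstant affine functions of the data.
They are therefore nonzero outside a finite union of hyperplanes.

During an iteration that deletes $l$, each point minimizes $f-\theta a_l$ on
the current working set $W$ for some scalar $\theta$. At such a point, the
values of two constraints $j,j'\notin W$ are $(a_j(w(W)),a_{j'}(w(W)))$ plus
$\theta$ times a vector that does not depend on the data. The first pair is
a surjective affine function of the data. Hence the data for which both
values vanish for some $\theta$ also lie in a hyperplane. Outside finitely
many hyperplanes, all runs are thus regular.

A slight increase in the constant terms of the constraints outside $W_0$
makes them positive at $w(W_0)$. It follows that the given data are the
limit of a sequence of data for which $W_0$ is stationary and all runs are
regular. Suppose that infinitely many members of the sequence have a run from
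$W_0$ with fewer than $I$ iterations. On a subsequence, these runs have the
same working sets and their points converge. The limit is a weak run with
fewer than $I$ iterations, which is a contradiction.

Fix a member of the sequence with no such run and with a strictly feasible
unconstrained minimizer. An affine change of variables and a positive scaling
of the constraints give the form (\ref{eqn-normal}). Finally, add $n$
variables and replace $g_j$ by $(g_j,\eta e_j)$. These vectors are linearly
independent for $\eta>0$. For the original working sets, the minimizers and
multipliers are continuous at $\eta=0$. By regularity, the runs from $W_0$
have the same working sets, and remain regular, for small $\eta$.
\end{proof}

The second result provides the vectors used in Section~\ref{sec-combine}.

\begin{proposition}\label{propA-press}
For every $I$-hard problem there are $d$, $\phi$ and $P_0$ satisfying
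{\rm(P1)--(P3)}.
\end{proposition}

\begin{proof}
Let $\xi_0=\xi(W_0)$. By regularity, there is an open ball centered at
$\xi_0$ on which all constraints outside $W_0$ are positive. Choose
$P_0\in(0,1)$ so that $P_0\xi_0$ lies in this ball. This point is strictly
feasible, because the origin is. Put $d=\xi_0-\kappa\sum_{j\in W_0}g_j$,
where $\kappa>0$ is so small that $P_0d$ is strictly feasible and both $d$
and $P_0d$ lie in the ball. For $W\subseteq W_0$, the projection $\Pi_W$
fixes $\xi_0$ and so maps the ball into itself. This proves (P1).

The definition of $d$ shows that $\Pi_{W_0}(d)=\xi_0$, with all multipliers
equal to $\kappa$. Thus $\xi_0$ is the feasible point nearest to $d$. If
$W\subsetneq W_0$, the independence of the $g_j$ implies that
$\Pi_W(d)\ne\xi_0$. Then $\Pi_W(d)$ is strictly nearer to $d$ than $\xi_0$
is, and so it is infeasible. This proves (P2).

Finally, choose $\phi$ with $g_j^T\phi=-\gamma$ for all $j$. By
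(\ref{eqn-sum}), $\phi^T\xi(W)=\gamma\|\xi(W)\|^2$, and (P3) holds for large
$\gamma$.
\end{proof}

\end{document}
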